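# Analysis of the Minimax Threshold for Detecting a Path in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a noisy image contains a faint curve is a basic problem of structured detection. In a standard model, the vertices of a planar lattice carry independent standard Gaussians, and an unknown directed path of length $n$ may have its mean raised to $\mu$. It has been known since 2008 that detection is possible if $\mu\gg(\log n)^{-1/2}$ and impossible if $\mu\ll(\log n)^{-1}(\log\log n)^{-1/2}$.

We close this gap and show that neither bound is sharp. The minimax threshold has order $(\log n\cdot\log\log n)^{-1/2}$, whether or not the starting point is known.

The threshold is attained in polynomial time by a test built from oriented kernels whose anisotropy varies with scale. The lower bound uses a new random path whose intersections have optimal exponential moments. Both bounds extend to exponential families.

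**Keywords:** Minimax testing, Structured anomaly detection, Curve detection, Multiscale methods, Unpredictable paths

## 1 Introduction

Many tasks in pattern recognition ask whether a weak but structured signal is present in noise. A faint edge in an image [1] and a filament in a point cloud [2] are two examples. No single measurement is informative, so evidence has to be pooled along the structure, whose shape is unknown. How the class of possible shapes determines the weakest detectable signal is the subject of *combinatorial testing* [3].

Arias-Castro, Candès, Helgason and Zeitouni [4] studied this question for directed paths of length $n$ in the planar lattice. For a known starting point they proved that a weighted average detects every path when $\mu\sqrt{\log n}\to\infty$. They also proved that all tests fail when $\mu\log n\sqrt{\log\log n}\to0$. Chatterjee and Zeitouni [5] obtained the same upper bound for an unknown starting point, using polynomial statistics motivated by directed polymers [6]. To our knowledge, the gap between the two bounds has remained open.

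Lower bounds come from random paths whose independent copies rarely meet, as in the work of Benjamini, Pemantle and Peres [7]. The bound in [4] uses the paths of Häggström and Mossel [8], whose slope receives an independent perturbation at each of the $J\approx\log_2 n$ scales. And here a difficulty appears: the slope must stay in $[-1,1]$, so the perturbations have average size at most $1/J$. Hoffman [9] showed that these paths are essentially as unpredictable as possible in the worst case over their past.

The same constraint can also help a test. The largest slope of a path is a bounded monotone function of scale. So there is a segment on which most chords that are $k$ octaves shorter have nearly the same direction, up to $O(k/J)$. A kernel of that aperture collects squared signal of order $\mu^2J/k$ from that octave, where an unoriented kernel collects $\mu^2$. Summing over $k$ suggests that the relevant quantity is $\mu^2J\log J$. We prove that it is.

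### 1.1 Contributions

- Theorem 1 determines the minimax threshold up to a constant factor, for known and unknown starting points.
- Section 4.1 introduces a prior whose slope makes large perturbations and reacts to their outcomes only after a delay. Lemma 4 bounds all moments of its intersections.
- Section 4.2 gives an optimal test. Multilinear statistics along chains were used for disordered systems by Giacomin, Lacoin and Toninelli [10] and by Berger and Lacoin [11]. We combine them with a scan over orientations and a scale-dependent aperture. That Lipschitz functions are nearly affine where their slope is nearly maximal is a classical idea [12, 13], and Lemma 5 is the quantitative form we need.

### 1.2 Outline

Section 2 fixes the model and Section 3 recalls two standard inequalities. Section 4 constructs the prior and the test. Section 5 states the main theorem and proves its parts in separate subsections. Section 6 concludes.

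## 2 Preliminaries

**Paths.** Fix $0\le H\le n^2$. A *path* is a map $\pi:\{0,\dots,n-1\}\to\mathbb Z$ with steps $\pm1$, with $\pi(0)$ even and $|\pi(0)|\le H$. The case $H=0$ is that of a known starting point. We identify a path with its graph, a subset of
$$V=\{(t,x)\in\mathbb Z^2:\ 0\le t<n,\ |x|\le H+t,\ x\equiv t \bmod 2\}.$$

**Observations and risk.** We observe independent Gaussians $(X_v)_{v\in V}$ of variance one. Under $P_0$ all means are zero. Under $P_\pi$ the mean is $\mu>0$ on $\pi$ and zero elsewhere. The *risk* of a test $\varphi$ is
$$P_0(\varphi=1)+\max_\pi P_\pi(\varphi=0),$$
and $R_n(\mu)$ is its infimum over all tests.

**Scales and constants.** We write
$$J=\lceil\log_2n\rceil,\qquad b=\lceil\log_2J\rceil,\qquad \mu_n^*=(\log n\cdot\log\log n)^{-1/2}.$$
Throughout, $n$ is sufficiently large. The letters $c,C$ denote positive absolute constants that may change from line to line.

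**Cells.** A *cell of level* $l\in\{0,\dots,J\}$ is an interval $[i2^{J-l},(i+1)2^{J-l})\subset[0,2^J)$ with $i$ an integer. The Haar function $h_Q$ of a cell $Q$ equals $1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

## 3 Two Moment Inequalities

The next proposition collects two standard facts. The first is the second moment method, used for this problem in [4]. The second is a form of Bonami's lemma [14, Ch. 9].

**Proposition 1 (Moment inequalities).**

(i) *Let $\nu$ be a distribution on paths, let $P_\nu=\int P_\pi\,d\nu$, and put $m_2=E\,e^{\mu^2|\pi\cap\pi'|}$ for independent $\pi,\pi'\sim\nu$. Then*
$$R_n(\mu)\ge1-\tfrac12\sqrt{m_2-1},$$
*and $P_\nu(A)^2\le m_2P_0(A)$ for every event $A$.*

(ii) *Let $Z$ be a multilinear polynomial of degree at most $d$ in independent variables whose standardized fourth moments are at most $\kappa$. If $\Gamma\ge(3+\kappa)^2$, then*
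$$P\big(|Z|\ge\tfrac12|EZ|\big)\ge\tfrac12\Gamma^{-d}.$$

*Proof.* For (i), the likelihood ratio $\mathcal L=dP_\nu/dP_0$ is the $\nu$-average of $\prod_{v\in\pi}e^{\mu X_v-\mu^2/2}$. Hence $E_0\mathcal L^2=m_2$. Every test has risk at least $1-\frac12E_0|\mathcal L-1|$, and both claims follow from Cauchy–Schwarz. Part (ii) is proved in Appendix A. ∎

For Gaussian noise $\kappa=3$, and we take $\Gamma=64$.

## 4 The Prior and the Test

### 4.1 A Random Path with Delayed Feedback

Let $U$ be uniform on $[-\frac13,\frac13]$. For each cell $Q$ let $u_Q$ and $\xi_Q$ be uniform on $[-1,1]$. All these variables are independent. With $\varepsilon=1/12$, define the slope
$$s=U+s_1+s_2,\qquad s_1=\frac1{6J}\sum_Qu_Q\mathbf 1_Q,\qquad s_2=\frac{\varepsilon}{3J}\sum_{\operatorname{level}(Q)\ge1}K_Q\,\xi_Qh_Q. \tag{1}$$
The term $s_1$ is of Häggström–Mossel type. The *amplitudes* $K_Q$ are powers of two, chosen from coarse to fine levels as follows.

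Fix $z\in[0,2^J)$ and let $Q_l$ be the cell of level $l$ containing $z$. We call this sequence a *branch*, and write
$$K_l=K_{Q_l},\qquad \xi_l=\xi_{Q_l},\qquad x_l=\varepsilon K_l\xi_lh_{Q_l}(z).$$
At level $m$, an index $1\le l<m$ is *settled* if $m\ge l+5K_l$, and *pending* otherwise. The *load* at level $m$ is
$$\Lambda_m=\Big|\sum_{l\text{ settled}}x_l\Big|+\sum_{l\text{ pending}}\varepsilon K_l .$$
We let $K_m$ be the largest power of two that divides $m$ and satisfies
$$\Lambda_m+\varepsilon K_m\le m. \tag{2}$$
Thus a perturbation is first charged its largest possible size. Only later is it allowed to cancel against the others.

**Lemma 1 (Basic properties).** *The amplitudes are well defined, and:*

(a) *$K_Q$ is a function of the variables $\xi_{Q'}$ with $Q'\supsetneq Q$.*

(b) *The sum $s_2^{(m)}$ of the terms of $s_2$ of level at most $m$ satisfies $|s_2^{(m)}|\le\frac13$. Moreover $\Lambda_m\le m-1$.*

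(c) *If $Q$ has level $l$, then changing $\xi_Q$ alone changes no amplitude of level less than $l+5K_Q$.*

*Proof.* Since $|x_l|\le\varepsilon K_l$, settling an index never increases the load. We have $\Lambda_1=0$. If $\Lambda_m\le m-1$, then the value $1$ satisfies (2), so $K_m$ exists, and $\Lambda_{m+1}\le\Lambda_m+\varepsilon K_m\le m$. As $|\sum_{l\le m}x_l|\le\Lambda_{m+1}\le J$, this proves (b).

For $l<m$ the function $h_{Q_l}$ is constant on $Q_m$. So $K_m$ does not depend on the choice of $z\in Q_m$, and (a) follows by induction.

For (c), take a branch through $Q$ and induct on $m<l+5K_Q$. The load $\Lambda_m$ is computed from earlier amplitudes and from settled terms, and $x_l$ is not yet settled. ∎

It follows that $|s|\le1$. Put $f(t)=\int_0^ts$ and
$$\pi(t)=2\Big\lfloor\frac{f(t)+t}2\Big\rfloor-t .$$
The unit increments of $(f(t)+t)/2$ lie in $[0,1]$. Therefore $\pi$ is a path from the origin, and $f-2<\pi\le f$. We denote its law by $\nu_n$.

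### 4.2 Oriented Chain Statistics

Set
$$p=\tfrac12\Gamma^{-(b+1)},\qquad B=4^b\,\Gamma^{b+1}.$$
Then $B$ is a power of two, $B\le J^C$, and $Bp\ge J^2/2$. Let $\mathcal K$ be the set of integers in $[\sqrt J,J/4]$, and let $\eta=\sum_{k\in\mathcal K}1/k\ge\frac13\log J$.

A *candidate* is a pair of vertices $(a,y),(a',y')$ with $a<a'$ and $j:=\lfloor\log_2(a'-a)\rfloor\ge J/2$. Its scale is $L=2^j$ and its slope is $\sigma=(y'-y)/(a'-a)$. We now attach statistics to each candidate.

An integer $g$ is an *allowed gap* if $2^{j-k}\le g<2^{j-k+1}$ for some $k=k(g)\in\mathcal K$. For allowed gaps define
$$w(g)=\frac{k(g)}J\,g,\qquad \Phi(g,x)=\frac1{w(g)+|x-\sigma g|},\qquad S=\sum_{g\text{ allowed}}\frac1{w(g)}.$$
For other $g$, put $\Phi(g,x)=0$. The kernel $\Phi$ is concentrated around the direction $\sigma$, with aperture $k(g)/J$. We have $w(g)\ge1$. The sum of $1/g$ over one octave lies in $[\frac12,1]$, so
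$$J\eta/2\le S\le J\eta\le J^2. \tag{3}$$

Divide $[a,a+L)$ into blocks $I_1,\dots,I_B$ of length $2T=L/B$, and let
$$Z_i=\sum_{v_0,\dots,v_b\in V}X_{v_0}\prod_{r=1}^b\Phi(v_r-v_{r-1})X_{v_r}. \tag{4}$$
Here $v_0=(t_0,x_0)$ is restricted to $t_0$ in the first half of $I_i$ and $|x_0-y|\le L$. A chain with nonzero coefficient spans at most $2bL2^{-\sqrt J}\le T$ time steps. It therefore stays in $I_i$, and $Z_1,\dots,Z_B$ are independent under every hypothesis.

Finally, put
$$\mu_0^2=\frac{3\cdot200^2\,\Gamma^5}{S},\qquad z_0=\tfrac12\,\mu_0^{b+1}\,T\Big(\frac S{200}\Big)^b. \tag{5}$$
**The test $\varphi_n$ rejects $P_0$ if, for some candidate, at least $Bp/4$ blocks have $|Z_i|\ge z_0$.**

Each $Z_i$ is computed by $b$ rounds of convolution with $\Phi$ and pointwise multiplication by $X$. There are at most $|V|^2$ candidates. So the test uses polynomially many arithmetic operations, and it does not need to know $\mu$.

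## 5 Main Theorem and Analysis

**Theorem 1 (Detection threshold).** *There are absolute constants $0<c<C$ such that the following hold for all large $n$ and all $0\le H\le n^2$.*

- *If $\mu\le c\mu_n^*$, then $R_n(\mu)\ge1-(\log\log n)^{-1/2}$.*
- *If $\mu\ge C\mu_n^*$, then $\varphi_n$ has risk at most $\exp(-c\log^2n)$.*

*Proof.* The first part is Corollary 1 and the second is Corollary 2. ∎

This improves on [4, 5] in both directions:

- The lower bound on the threshold rises by a factor $\sqrt{\log n}$.
- The upper bound falls by a factor $\sqrt{\log\log n}$.

### 5.1 Anti-Concentration of One Increment

We first show that large amplitudes recur, whatever the history of a branch.

**Lemma 2 (Recurrence of large amplitudes).** *Fix a branch, a power of two $K$, and a window of levels $W=[l_0,l_0+2K)\cap\mathbb Z\subset\{1,\dots,J\}$. Then*
$$P\big(K_l<K\text{ for all }l\in W\ \big|\ \xi_1,\dots,\xi_{l_0-1}\big)\le\tfrac14 .$$

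*Proof.* Let $m$ be the multiple of $K$ in $[l_0+K,l_0+2K)$, and put
$$N=\sum_{l_0\le l<m}x_l\,\mathbf 1\{K_l<K,\ l+5K_l\le m\}.$$
Suppose that all amplitudes in $W$ are less than $K$. Since $K$ divides $m$ and was not chosen, $\Lambda_m+\varepsilon K>m$.

The indices $l<l_0$ contribute at most $\Lambda_{l_0}\le m-K$ to $\Lambda_m$. A pending index of amplitude $K'$ is a multiple of $K'$ in $(m-5K',m)$, so there are at most five of them. Summing over powers of two $K'<K$, the pending indices in $W$ contribute at most $5\varepsilon K$. Hence
$$m-\varepsilon K<\Lambda_m\le m-K+|N|+5\varepsilon K,$$
which gives $|N|>K/2$.

By Lemma 1(a), the summands of $N$ are martingale differences. At most $2K/K'$ levels in $W$ have amplitude $K'$. The conditional second moment of $N$ is therefore at most
$$\varepsilon^2\sum_{K'<K}\frac{2K}{K'}K'^2\le2\varepsilon^2K^2 .$$
Chebyshev's inequality bounds the probability by $8\varepsilon^2<\frac14$. ∎

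Let $G\subset[0,2^J)$ be an interval with integer endpoints and length $g\ge1$. Define
$$\lambda(G)=J-\lfloor\log_2g\rfloor,\qquad Y_G=\int_Gs_2^{(\lambda(G)+b)}.$$
By Lemma 1(a), $Y_G$ depends only on those $\xi_Q$ for which $Q$ meets $G$ and has level at most $\lambda(G)+b$.

The omitted part of $s_2$, if there is one, is bounded by $\frac23$ and has mean zero on each cell of level $\lambda(G)+b+1$. At most two such cells are cut by the endpoints of $G$, so
$$\Big|Y_G-\int_Gs_2\Big|\le g/J. \tag{6}$$

**Lemma 3 (One increment).** *Write $\lambda=\lambda(G)$ and let $1\le k\le\lambda$. Let $\mathcal V(G,k)$ be the set of cells that contain the midpoint of $G$ and have level in $(\lambda-k+b,\lambda-2]$. Conditionally on all $\xi_Q$ with $Q\notin\mathcal V(G,k)$, the probability that $Y_G$ lies in a given interval of length $\delta$ is at most*
$$C\Big(\frac{\delta J}{gk}+\frac{b^2}{k^2}\Big).$$

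*Proof.* We may assume $k\ge8b$. We work on the branch through the midpoint of $G$, and put $e=\lambda+b$.

Let $K^{(0)}\ge k/8$ be the largest power of two less than $k/4$. Set $K^{(i)}=2^{-i}K^{(0)}$ for $0\le i\le i_1$, where $K^{(i_1)}\in[b,2b)$. The windows
$$W_i=[e-4K^{(i)},\,e-2K^{(i)})$$
are consecutive, and all their levels lie in $(\lambda-k+b,\lambda-2]$.

Distinct cells of level at most $\lambda-2$ have midpoints more than $g$ apart. So at most one of them has its midpoint inside $G$. We discard the window containing its level, if there is one. For a level $l$ in a remaining window, $Q_l$ contains at least half of $G$, and $h_{Q_l}$ is constant on $G\cap Q_l$. Thus $|\int_Gh_{Q_l}|\ge g/2$.

Let $\tau$ be the first level $l$ that lies in a remaining window $W_i$ and has $K_l\ge K^{(i)}$. Applying Lemma 2 to successive windows gives
$$P(\tau\in W_i)\le4^{1-i},\qquad P(\tau\text{ does not exist})\le4^{-i_1}\le(16b/k)^2 .$$

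The event $\{\tau=l\}$ depends only on $\xi_1,\dots,\xi_{l-1}$. If it occurs with $l\in W_i$, then $l+5K_l>e$. By Lemma 1(c), once all other variables are fixed, $Y_G$ is an affine function of $\xi_l$. Its coefficient has absolute value at least $\varepsilon K^{(i)}g/(6J)$. So $Y_G$ lies in the given interval with conditional probability at most $3\delta J/(\varepsilon K^{(i)}g)$. The claim follows because
$$\sum_i\frac{4^{1-i}}{K^{(i)}}\le\frac8{K^{(0)}}\le\frac{64}k. \qquad ∎$$

### 5.2 Intersections and the Lower Bound

To treat many intersection times together, we examine the gaps between them from the longest to the shortest.

**Lemma 4 (Intersection moments).** *Let $\gamma$ be a fixed path from the origin, let $\pi\sim\nu_n$, and let $\mathcal I=|\pi\cap\gamma|-1$. There is an absolute constant $C_1\ge1$ such that, for all $r\ge1$,*
$$E\binom{\mathcal I}r\le\frac{(C_1Jb)^r}b .$$

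*Proof.* Fix times $0=t_0<t_1<\dots<t_r<n$. Let $G_i=[t_{i-1},t_i)$ have length $g_i$, and put $\lambda_i=\lambda(G_i)$. We bound the probability that $\pi(t_i)=\gamma(t_i)$ for all $i$, and then sum over the times. This event implies
$$\Big|\int_{G_i}s-\big(\gamma(t_i)-\gamma(t_{i-1})\big)\Big|<2\qquad(1\le i\le r). \tag{7}$$

*Step 1: the variables $u$.* Choose a cell $D_i\subset G_i$ of length at least $g_i/4$. Condition on all $u_Q$ except the $u_{D_i}$. The variable $u_{D_i}$ enters only the $i$th constraint, with coefficient $|D_i|/(6J)$. Given also $U$ and $\xi$, the constraints (7) are thus independent, and the $i$th has probability at most $\min(1,48J/g_i)$. By (6), it has probability zero outside the event
$$\mathcal E_i=\big\{|Ug_i+Y_{G_i}-y_i|\le2+2g_i/J\big\}.$$
Here $y_i$ depends only on $\gamma$ and on the $u_Q$ that were fixed. So the probability of (7), given those $u_Q$, is at most
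$$P(\mathcal E_1\cap\dots\cap\mathcal E_r)\prod_i\min(1,48J/g_i). \tag{8}$$

*Step 2: the variables $U$ and $\xi$.* Order the gaps by length, breaking ties by index. Call the largest gap the *root*. For any other gap $G_i$, consider the nearest larger gap on its left and the nearest larger gap on its right. At least one exists. Let $G_{i^+}$ be the smaller of those that exist, and put $k_i=\lambda_i-\lambda_{i^+}\ge0$.

We examine the events $\mathcal E_i$ in decreasing order of the gaps. For the root, integrating over $U$ gives
$$P(\mathcal E_i)\le\frac6J\Big(1+\frac J{g_i}\Big).$$

For another gap, a cell $Q\in\mathcal V(G_i,k_i)$ has level greater than $\lambda_{i^+}+b$. It is shorter than the nearest larger gap on either side, so it meets no other gap larger than $G_i$. Those nearest larger gaps have $\lambda\le\lambda_{i^+}$, so their events do not involve $\xi_Q$ either. Hence no earlier event depends on a variable indexed by $\mathcal V(G_i,k_i)$.

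By Lemma 3, the probability of $\mathcal E_i$ given the earlier events is at most
$$C\Big(1+\frac J{g_i}\Big)\omega(k_i),\qquad \omega(k):=\min\Big(1,\frac1k+\frac{b^2}{k^2}\Big),\quad\omega(0):=1 .$$
Since $(1+J/g)\min(1,48J/g)\le49J/g$, the bound (8) is at most
$$C^rJ^{r-1}\prod_i\frac1{g_i}\prod_{i\ne\text{root}}\omega(k_i). \tag{9}$$

*Step 3: summation.* The map $i\mapsto i^+$ is the parent map of the Cartesian tree of the gaps [15]. This is the binary tree obtained by taking the largest gap as root and recursing on its two sides. There are at most $4^r$ such trees.

Given the tree, the value of $\lambda$ at the root and the numbers $k_i$ determine all $\lambda_i$. There are at most $J$ choices at the root. Given $\lambda_i$, the sum of $1/g_i$ is at most one. Finally,
$$\sum_{k=0}^J\omega(k)\le b+1+\sum_{b<k\le J}\Big(\frac1k+\frac{b^2}{k^2}\Big)\le Cb .$$
The sum of (9) over all times is therefore at most $(4C)^rJ^r(Cb)^{r-1}$. ∎

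**Corollary 1 (Lower bound).** *If $\mu\le c\mu_n^*$, then the prior $\nu_n$ has $m_2\le1+2/b$, and $R_n(\mu)\ge1-(\log\log n)^{-1/2}$.*

*Proof.* For small $c$ we have $\theta:=e^{\mu^2}-1\le1/(2C_1Jb)$. Apply Lemma 4 with $\gamma=\pi'$:
$$m_2=(1+\theta)\sum_{r\ge0}\theta^rE\binom{\mathcal I}r\le(1+\theta)\Big(1+\frac1b\Big)\le1+\frac2b .$$
Now use Proposition 1(i) and $b\ge\log\log n$. ∎

### 5.3 Nearly Straight Segments

We turn to the test. Fix an arbitrary path $\pi$. For a candidate, let $\rho(g)=1/(Sw(g))$, which is a probability distribution on the allowed gaps. We measure the deviation of a chord from the direction $\sigma$ by
$$A(t,g)=\frac{|\pi(t+g)-\pi(t)-\sigma g|}{w(g)} .$$

**Lemma 5 (A nearly straight segment).** *There is a candidate with both vertices on $\pi$ such that*
$$\frac1L\sum_g\rho(g)\sum_{t=a}^{a'-g}A(t,g)\le49 .$$

*Proof.* For $0\le j<J$, let $M(j)$ be the largest slope of a chord of $\pi$ spanning at least $2^j$ time steps. The function $M$ is nonincreasing and takes values in $[-1,1]$. Put $\Delta_k(j)=M(j-k)-M(j)$. Telescoping gives
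$$\sum_{J/2\le j<J}\Delta_k(j)\le2k\qquad(k\in\mathcal K).$$
The sum has at least $J/3$ terms. Averaging over $j$, we find one with
$$\sum_{k\in\mathcal K}\frac1{\eta k}\cdot\frac{J\Delta_k(j)}k\le6. \tag{10}$$

Among the chords attaining $M(j)$, take a shortest one, with end times $a<a'$. Then $L\le a'-a<2L$ for $L=2^j$. Indeed, a longer chord splits into two of span at least $L$, one of which is at least as steep. This chord is our candidate, and $\sigma=M(j)$.

Let $d(t)=\pi(t)-\pi(a)-\sigma(t-a)$. This function is $2$-Lipschitz and vanishes at $a$ and $a'$. For an allowed gap $g$ with $k=k(g)$, the definition of $M$ and telescoping give, respectively,
$$d(t+g)-d(t)\le g\Delta_k(j),\qquad\Big|\sum_{t=a}^{a'-g}\big(d(t+g)-d(t)\big)\Big|\le2g^2 .$$
Using $|x|=2\max(x,0)-x$, we obtain
$$\frac1L\sum_{t=a}^{a'-g}A(t,g)\le\frac{4J\Delta_k(j)}k+\frac{2gJ}{kL}.$$
The last term is at most $4J2^{-\sqrt J}\le1$. By (3), the gaps with $k(g)=k$ have $\rho$-mass at most $2/(\eta k)$. Together with (10), this bounds the $\rho$-average by $48+1$. ∎

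### 5.4 Power of the Test

**Lemma 6 (Signal and noise).** *Every candidate and every block satisfy $P_0(|Z_i|\ge z_0)\le p/20$. For the candidate of Lemma 5, if $\mu\ge\mu_0$, then at least half of the blocks satisfy $P_\pi(|Z_i|\ge z_0)\ge p$.*

*Proof.* Times increase strictly along a chain, so distinct chains in (4) give distinct multilinear monomials. These are orthonormal under $P_0$. There are at most $3LT=6BT^2$ choices of $v_0$, and
$$\sum_{x\in\mathbb Z}\Phi(g,x)^2\le\frac1{w(g)^2}+\frac2{w(g)}\le\frac3{w(g)} .$$
Hence $E_0Z_i^2\le6BT^2(3S)^b$. By (3) and (5) we have $\mu_0^{-2}\le J^2\le4^b$. Chebyshev's inequality gives
$$P_0(|Z_i|\ge z_0)\le\frac{24B}{\mu_0^2\,\Gamma^{5b}}\le24\,\Gamma^{1-2b}\le\frac p{20}.$$

For the second claim, Lemma 5 and Markov's inequality show that at least half of the blocks satisfy
$$\frac1{2T}\sum_g\rho(g)\sum_{t:\ t,\,t+g\in I_i}A(t,g)\le98. \tag{11}$$
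Fix such a block. Draw $t_0$ uniformly from its first half, draw $g_1,\dots,g_b$ independently from $\rho$, and set $t_r=t_{r-1}+g_r$. Only chains contained in $\pi$ contribute to the mean of $Z_i$, so
$$E_\pi Z_i=\mu^{b+1}\,T\,S^b\;E\prod_{r=1}^b\frac1{1+A(t_{r-1},g_r)} .$$

The time $t_{r-1}$ is independent of $g_r$ and takes each value with probability at most $1/T$. Thus (11) gives $EA(t_{r-1},g_r)\le196$. The function $(\alpha_1,\dots,\alpha_b)\mapsto\prod_r(1+\alpha_r)^{-1}$ is log-convex on $[0,\infty)^b$, hence convex. Jensen's inequality yields
$$E_\pi Z_i\ge\mu^{b+1}\,T\,(S/200)^b\ge2z_0 .$$
Proposition 1(ii) with $d=b+1$ completes the proof. ∎

**Corollary 2 (Upper bound).** *If $\mu\ge C\mu_n^*$, then $\varphi_n$ has risk at most $\exp(-c\log^2n)$.*

*Proof.* By (3) and (5), for large $C$ we have $\mu\ge\mu_0$ for every candidate. The blocks are independent, so Lemma 6 and the Chernoff bounds give
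$$P_0(\varphi_n=1)\le|V|^2(e/5)^{Bp/4},\qquad P_\pi(\varphi_n=0)\le e^{-Bp/16}.$$
The claim follows from $Bp\ge J^2/2$ and $|V|\le3n^3$. ∎

### 5.5 Two Consequences

The test also shows that no random path improves on $\nu_n$ by more than a constant factor.

**Corollary 3 (Optimal exponential moments).** *Let $\theta_n$ be the supremum of the numbers $\theta$ for which some distribution on paths from the origin satisfies $E\,e^{\theta|\pi\cap\pi'|}\le2$, with $\pi,\pi'$ independent. Then*
$$\theta_n\asymp\frac1{\log n\cdot\log\log n}.$$

*Proof.* The lower bound is contained in Corollary 1. Suppose that $m_2\le2$ for some $\nu$ and some $\mu=\sqrt\theta\ge C\mu_n^*$. Proposition 1(i) gives $P_\nu(\varphi_n=1)^2\le2P_0(\varphi_n=1)$, which contradicts Corollary 2. ∎

**Corollary 4 (Exponential families).** *Let $F_0$ have mean zero, variance one, and a log-moment generating function $\psi$ that is finite near zero. Suppose the observations have law $F_0$ off the path and law $e^{\beta_nx-\psi(\beta_n)}F_0(dx)$ on it, where $0<\beta_n\to0$. Then the minimax risk tends to one if $\beta_n\le c\mu_n^*$, and to zero if $\beta_n\ge C\mu_n^*$. Here $c$ and $C$ depend on $F_0$.*

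*Proof.* In Proposition 1(i) and Corollary 1, replace $\mu^2$ by $\psi(2\beta_n)-2\psi(\beta_n)\sim\beta_n^2$. In Lemma 6, replace $\mu$ by the mean $\psi'(\beta_n)\sim\beta_n$. The standardized fourth moments stay bounded, so Proposition 1(ii) holds with a fixed power of two $\Gamma\ge64$. The proofs use no other property of the noise. ∎

## 6 Conclusion

We have shown that the minimax threshold for detecting a directed path in the planar lattice has order $(\log n\cdot\log\log n)^{-1/2}$. Knowing the starting point does not change this order, and neither does restricting to polynomial-time tests.

The same harmonic sum appears in both bounds. By Lemma 5, every path has a segment whose direction varies by only about $k/\log n$ over $k$ octaves, in an averaged sense. By Lemma 3, a random path can regain uncertainty at essentially this rate after any history.

Our constants are large and the results are asymptotic. The leading constant of the threshold, and the corresponding question for undirected paths, are not settled here.

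## Appendix A: Proof of Proposition 1(ii)

Standardizing the variables preserves multilinearity and degree. We prove $EZ^4\le\Gamma^d(EZ^2)^2$ by induction on the number of variables. The claim is trivial for constants.

Write $Z=F+xG$, where $F$ and $G$ do not involve the variable $x$ and have degrees at most $d$ and $d-1$. We have $Ex=0$, $Ex^2=1$, $|Ex^3|\le\kappa$ and $Ex^4\le\kappa$. Using $2|FG^3|\le F^2G^2+G^4$, we get
$$EZ^4\le EF^4+(6+2\kappa)\,EF^2G^2+3\kappa\,EG^4 .$$
By Cauchy–Schwarz and the induction hypothesis, this is at most
$$\Gamma^d\Big((EF^2)^2+\frac{6+2\kappa}{\sqrt\Gamma}\,EF^2\,EG^2+\frac{3\kappa}\Gamma(EG^2)^2\Big)\le\Gamma^d(EF^2+EG^2)^2=\Gamma^d(EZ^2)^2 .$$
The Paley–Zygmund inequality now gives $P(Z^2\ge\frac14EZ^2)\ge\frac9{16}\Gamma^{-d}$. Since $EZ^2\ge(EZ)^2$, the claim follows. ∎
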